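\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\coker}{coker}

\title{Affine Companion Pencils of Least Order\\ That Are Not Linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A companion pencil for an $n\times n$ complex matrix polynomial $P(z)$ of grade $\ell$ has the same determinant as $P(z)$, up to a nonzero constant. A linearization must also have the same nontrivial invariant factors. Corless, Rafiee Sevyeri and Saunders used the Hermite form to show that several companion pencils are linearizations for generic coefficients, and then removed the genericity assumption by other arguments. We show that this last step can be impossible, even for a pencil that has the least possible order $n\ell$ and is affine in the entries of the coefficients. For every $n\ge2$ and $\ell\ge2^{56}n^{28}$ we construct such a pencil which is a linearization exactly when $P(z_0)$ has rank at least $n-1$ for all $z_0\in\C$. For $n=2$ every $\ell\ge9$ will do. For each $n\ge2$ and all sufficiently large $\ell$, the pencil can even be formed from the monomial coefficients without arithmetic. These pencils necessarily place the entries individually, rather than in $n\times n$ blocks. We also prove a lower bound. If a companion pencil of order $n\ell$ has degree $\delta$ in the coefficients and is not always a linearization, then its smaller minimal index $\mu$ at $P=0$ satisfies $\delta(\mu+2)>n/\mathrm{e}$. Our construction has $\delta=1$ and allows $\mu=O(n^{25})$.
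\end{abstract}

{\small\textbf{\textit{Mathematics Subject Classification---}} 15A22, 65F15, 68Q17}

\section{Introduction}
Consider a matrix polynomial
\[
P(z)=\sum_{k=0}^{\ell}A_kz^k,\qquad A_k\in\C^{n\times n},
\]
of grade $\ell$, meaning that $A_\ell$ is allowed to vanish. Its eigenvalues are usually computed from a pencil $L(z)$ that a fixed formula builds from the $A_k$. A determinant identity shows that $L(z)$ has the right eigenvalues. To show that it has the right Jordan structure one needs unimodular cofactors with $E(z)L(z)F(z)=\diag(P(z),I)$.

Corless, Rafiee Sevyeri and Saunders~\cite{CRS} find such cofactors from Hermite forms with symbolic coefficients. For the Bernstein and Lagrange pencils the cofactors so found require certain values of $P$ to be nonsingular. The exceptions turn out to be harmless, as the authors show by strict equivalence. This suggests a general improvement of their results. Perhaps every reasonable formula with the right determinant is a linearization for all coefficients, so that the exceptional cases never need attention.

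For $n=1$ this is true: De Ter\'an and Hernando~\cite{DH} determined the Smith form of all generalized companion pencils. For $n\ge2$, known methods give two kinds of counterexample. One can expand $\det P(z)$ and take its scalar companion pencil, but the entries then have degree $n$ in the data. Or one can substitute $P(z)$ into a \emph{regular} determinantal expression for the determinant, in the sense of Landsberg and Ressayre~\cite{LR}, and linearize the result. This gives an affine pencil, but with the expression of Ikenmeyer and Landsberg~\cite[Proposition~2.3]{IL} its order is $\ell\bigl((n^3-n)/3+1\bigr)$.

The monomial, three-term recurrence and Bernstein pencils of~\cite{CRS} have neither defect. They are affine, and their order $n\ell$ is the least possible. We show that these two properties together still do not force a companion pencil to be a linearization. We know of no earlier example with both. Section~\ref{sec:explicit} displays one of order $18$, and Section~\ref{sec:general} treats every $n\ge2$ at large grade. Section~\ref{sec:lower} shows that such examples cannot resemble the Frobenius pencil: at $P=0$ both their minimal indices must be positive, and must grow at least linearly with $n$.

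Pencils for products and sums of polynomials are also constructed in~\cite{Chan,RVV}. The difficulty here is to add up many products, with affine entries, in only as many rows as a single product needs.

\section{Definitions and Notation}
Throughout, $n\ge2$, $\ell\ge1$ and $N=n\ell$. We write $a$ for the list of all entries of $A_0,\dots,A_\ell$. An $N\times N$ pencil $L(z)$ is a \emph{linearization} of a square matrix polynomial $Q(z)$ if it is unimodularly equivalent to $\diag(Q(z),I)$. If $Q$ has grade $g$ and $zL(1/z)$ is also a linearization of $z^gQ(1/z)$, the linearization is \emph{strong}.

A \emph{companion formula} is an $N\times N$ pencil $L(z;a)=zL^{(1)}(a)+L^{(0)}(a)$, polynomial in $a$, with
\[
\det L(z;a)=\kappa\det P(z)
\]
for a constant $\kappa\ne0$. No smaller order is possible, since $\det P$ generically has degree $N$. The \emph{degree} $\delta$ of the formula is the largest total degree in $a$ of its entries, and the formula is \emph{affine} if $\delta=1$. A change of polynomial basis acts linearly on $a$, so these notions do not depend on the basis.

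The formula is \emph{arithmetic-free} if each entry of $L^{(0)}$ and $L^{(1)}$ is $0$, $\pm1$, or $\pm$ one entry of a monomial coefficient $A_k$. It is \emph{deceptive} if for some value of $a$ it is not a linearization of $P$.

Let $e_0,e_1,\dots$ be the unit vectors and let $\Lambda_k=(1,z,\dots,z^k)^T$. Let $K_k$ be the $k\times(k+1)$ pencil with rows $e_{i+1}^T-ze_i^T$ for $0\le i<k$, so that $K_k\Lambda_k=0$. We need two consequences of known results.

\begin{lemma}\label{lem:kron}
Let $\epsilon,\eta\ge1$ with $\epsilon+\eta=N-1$. Let $M$ be an $(\eta+1)\times(\epsilon+1)$ pencil, and put $f=\Lambda_\eta^TM\Lambda_\epsilon$. Then
\begin{equation}\label{eq:kron}
\begin{bmatrix}M&K_\eta^T\\K_\epsilon&0\end{bmatrix}
\end{equation}
is a strong linearization of the scalar polynomial $f$ of grade $N$. Its determinant is $\pm f$, with a sign independent of $M$. If $f=0$, its Kronecker form is $K_\epsilon\oplus K_\eta^T$.
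\end{lemma}
\begin{proof}
The first assertion is the scalar case of~\cite[Theorem~3.3]{DLPV}. Replace the first column by the combination of the first $\epsilon+1$ columns with weights $\Lambda_\epsilon$, and do the same for the first row with $\Lambda_\eta$. The result is
\[
\begin{bmatrix}f&*&0\\ *&*&\widehat K_\eta^T\\0&\widehat K_\epsilon&0\end{bmatrix}
\]
with $\widehat K_\epsilon$ and $\widehat K_\eta$ unit triangular. This gives the determinant.

If $f=0$, the rank is $N-1$ at every point, including infinity. So there is one right and one left minimal index, and they sum to $N-1$. Every nonzero polynomial right null vector begins with a nonzero polynomial multiple of $\Lambda_\epsilon$, so the right index is at least $\epsilon$. Likewise the left index is at least $\eta$.
\end{proof}

We also use a theorem of Bruns~\cite{Bruns}, in the form quoted in~\cite[Section~1]{BL}. Let $X$ be a square matrix of indeterminates over a Noetherian unique factorization domain $\mathcal B$, and let $\mathcal R=\mathcal B[X]/(\det X)$. Then every maximal Cohen--Macaulay $\mathcal R$-module of rank one is isomorphic to $\coker X$, to $\coker X^T$, or to $\mathcal R$. The cokernel of any square matrix over $\mathcal B[X]$ whose determinant is a unit times $\det X$ is such a module~\cite[Section~3]{BL}.

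\begin{lemma}\label{lem:bruns}
A companion formula is either a strong linearization of $P$ for every $a$, or a strong linearization of the scalar polynomial $\det P$, of grade $N$, for every $a$.
\end{lemma}
\begin{proof}
The ring $\C[a,z]$ is a polynomial ring in the entries of $X=P(z)$ over the ring $\mathcal B$ generated by $z$ and the entries of $A_1,\dots,A_\ell$. Apply Bruns's theorem to $\coker L$ and specialize $a$. Over $\C[z]$ the cokernel and the order determine the Smith form, and $P$ and $P^T$ have the same Smith form. Hence $L$ always linearizes $P$, or always linearizes $\det P$. The nullity of $L(z;0)$ over $\C(z)$ is $n$ in the first case and $1$ in the second. The reversal of $L$ is a companion formula for the reversal of $P$ with the same nullity at $a=0$, so it falls in the same case.
\end{proof}

The deceptive formulas are those of the second kind. For them $L(z;0)$ has rank $N-1$ everywhere, including infinity, so its Kronecker form is $K_\epsilon\oplus K_\eta^T$ for some $\epsilon,\eta\ge0$ with $\epsilon+\eta=N-1$. We call $(\epsilon,\eta)$ the \emph{indices} of the formula and put $\mu=\min(\epsilon,\eta)$.

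Comparing Smith forms shows that a deceptive formula linearizes a given $P$ exactly when $\operatorname{rank}P(z_0)\ge n-1$ for all $z_0\in\C$. This includes every regular $P$ with simple eigenvalues, so a computation with generic coefficients will find cofactors. But for $P=z^\ell I_n$ the pencil has one Jordan block at $0$ instead of $n$.

A formula assembled from linear combinations of the blocks $I_n$ and $A_k$ is never deceptive, because its nullity at $a=0$ is a multiple of $n$. Our examples must therefore break up the blocks.

\section{Explicit Pencils}\label{sec:explicit}
\subsection{A two-by-two example}
Let $P=\left[\begin{smallmatrix}p&q\\r&s\end{smallmatrix}\right]$ have grade $9$. Write $\mathbf p,\mathbf q\in\C^{10}$ for the coefficient columns of $p$ and $q$, and $r_k,s_k$ for the coefficients of $r$ and $s$. Consider the $18\times18$ pencil
\begin{equation}\label{eq:eighteen}
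\setlength{\arraycolsep}{2.5pt}
\left[\begin{array}{ccccccccc|c}
-z\mathbf p&\mathbf p&0&z\mathbf p&z\mathbf q-\mathbf p&-\mathbf q&0&-z\mathbf q&\mathbf q&K_9^T\\ \hline
-z-s_0&1&-s_2&0&-s_4&0&-s_6&0&-s_8&0\\
-s_1&0&-z-s_3&1&-s_5&0&-s_7&0&-s_9&0\\
-r_0&0&-r_2&0&-z-r_4&1&-r_6&0&-r_8&0\\
-r_1&0&-r_3&0&-r_5&0&-z-r_7&1&-r_9&0\\
zs_0&-z&1+zs_2&0&zs_4&0&zs_6&0&zs_8&0\\
zs_1&0&zs_3&-z&1+zs_5&0&zs_7&0&zs_9&0\\
zr_0&0&zr_2&0&zr_4&-z&1+zr_6&0&zr_8&0\\
zr_1&0&zr_3&0&zr_5&0&zr_7&-z&1+zr_9&0
\end{array}\right].
\end{equation}
Split $s=s'+zs''$ and $r=r'+zr''$, where $s',s'',r',r''$ are even polynomials. The lower left block annihilates
\[
(1,\;z+s',\;z^2,\;z^3+s'',\;z^4,\;z^5+r',\;z^6,\;z^7+r'',\;z^8)^T.
\]
This is $\Lambda_8$ with an intermediate result added in each odd position. The upper left block subtracts the powers of $z$ again and sends this vector to $\mathbf ps-\mathbf qr$. Multiplication by $\Lambda_9^T$ then gives $ps-qr$. We show next that the determinant is indeed $\pm\det P$, although the nullity at $P=0$ is only one.

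\subsection{The general pattern}
Fix $\epsilon,\eta\ge1$ with $\epsilon+\eta=N-1$. Call a polynomial in $z$ \emph{admissible} if each exponent occurring in it is $\epsilon$ or an even number less than $\epsilon$. If $0\le i\le\epsilon+1$ and $z^i$ is not admissible, then $z^{i-1}$ is. Sorting terms therefore writes any polynomial $c$ of grade $\epsilon+1$ as
\begin{equation}\label{eq:split}
c=c'+zc'',\qquad c'\text{ and }c''\text{ admissible}.
\end{equation}

The next lemma puts a computation inside a determinant, as in Valiant's construction~\cite{Valiant}. It does so without adding rows, by borrowing those of $K_\epsilon$. Borrowing storage that is already in use is also the idea of catalytic computation~\cite{BCKLS}.

\begin{lemma}\label{lem:embed}
Let $2w\le\epsilon$. Let $G$ be a strictly upper triangular $w\times w$ matrix independent of $z$. Let $b$ be a column of $w$ polynomials of grade $\eta+1$, and $c$ a column of $w$ admissible polynomials. Suppose that $G$, $b$ and $c$ are affine in $a$ and that
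\[
b^T(I-G)^{-1}c=\det P .
\]
Then there is an affine deceptive formula with indices $(\epsilon,\eta)$, namely~\eqref{eq:pencil} below.
\end{lemma}
\begin{proof}
Write $b^T=\Lambda_\eta^T(B_0+zB_1)$ and $c=C\Lambda_\epsilon$, where $B_0$, $B_1$ and $C$ are affine in $a$ and independent of $z$. Divide the rows of $K_\epsilon$ into three matrices. For $1\le j\le w$, row $j$ of $R_-$ is $e_{2j-1}^T-ze_{2j-2}^T$, and row $j$ of $R_+$ is $e_{2j}^T-ze_{2j-1}^T$. The remaining rows form $R_0$. Put
\begin{equation}\label{eq:pencil}
L=\begin{bmatrix}
B_0R_--B_1R_+&K_\eta^T\\
(I-G)R_--C&0\\
(I-G)R_++zC&0\\
R_0&0
\end{bmatrix}.
\end{equation}
This is an affine pencil of order $N$.

The matrix $J=[e_1,e_3,\dots,e_{2w-1}]$ satisfies
\[
R_-J=I,\qquad R_+J=-zI,\qquad R_0J=0,\qquad CJ=0,
\]
the last because $c$ is admissible. Let $H=(I-G)^{-1}C$ and $V=I+JH$. Since $(JH)^2=0$, we have $\det V=1$. Also
\[
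R_-V=R_-+H,\qquad R_+V=R_+-zH,\qquad R_0V=R_0,\qquad CV=C .
\]
It follows that
\[
L\,\diag(V,I)=\begin{bmatrix}
M&K_\eta^T\\(I-G)R_-&0\\(I-G)R_+&0\\R_0&0
\end{bmatrix},\qquad M=B_0R_--B_1R_++(B_0+zB_1)H .
\]
Multiply the two middle block rows by $(I-G)^{-1}$, which has determinant $1$, and restore the order of the rows of $K_\epsilon$. We obtain the pencil~\eqref{eq:kron}, by transformations that do not involve $z$. Since $R_\pm\Lambda_\epsilon=0$,
\[
\Lambda_\eta^TM\Lambda_\epsilon=b^T(I-G)^{-1}c=\det P .
\]
By Lemma~\ref{lem:kron}, $\det L=\pm\det P$, and $L(z;0)$ has Kronecker form $K_\epsilon\oplus K_\eta^T$. Its nullity is $1<n$, so $L$ is deceptive.
\end{proof}

In each of the two coefficient matrices of~\eqref{eq:pencil}, the contributions of $B_0$ and $B_1$ occupy different columns, and so do those of $I-G$ and $C$. Hence the formula is arithmetic-free whenever every entry of $B_0$, $B_1$, $C$ and $G$ is $0$, $\pm1$, or $\pm$ one entry of $a$.

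\begin{theorem}\label{thm:two}
For $n=2$ and every $\ell\ge9$ there is an arithmetic-free deceptive formula.
\end{theorem}
\begin{proof}
Take $\epsilon=\ell-1$, $\eta=\ell$, $w=4$ and $G=0$. Split $r$ and $s$ by~\eqref{eq:split}, and put
\[
b=(p,\,zp,\,-q,\,-zq)^T,\qquad c=(s',\,s'',\,r',\,r'')^T .
\]
Then $b^Tc=ps-qr$. Apply Lemma~\ref{lem:embed} with $B_0=[\mathbf p,0,-\mathbf q,0]$ and $B_1=[0,\mathbf p,0,-\mathbf q]$. For $\ell=9$ the result is~\eqref{eq:eighteen}.
\end{proof}

\section{Arbitrary Dimension}\label{sec:general}
For larger $n$ we must multiply $n$ polynomials using a matrix $G$ that does not contain $z$. Keeping one row for each coefficient of each partial product would take a multiple of $n^4\ell$ rows, and Lemma~\ref{lem:embed} allows fewer than $n\ell/2$. So we need a cheaper way to keep track of exponents.

\subsection{Reduction to adding exponents}
A \emph{scheme} of order $\omega$ consists of matrices $T_0,\dots,T_\ell\in\Q^{\omega\times\omega}$ and columns $b,c\in\Q[z]^\omega$. Its \emph{value} at $(k_1,\dots,k_n)\in\{0,\dots,\ell\}^n$ is
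\[
b^TT_{k_1}\cdots T_{k_n}c .
\]
We describe a scheme by giving a vector space with a basis of states, an initial vector (with coordinates $b^T$), a linear action of each $k$, and a final linear functional (with values $c$ on the basis). Direct sums add orders and values. A scheme is \emph{plain} if the $T_k$ are $0$--$1$ matrices with disjoint supports and each entry of $b$ and $c$ is zero or a power of $z$.

\begin{lemma}\label{lem:reduce}
Let $1\le\eta\le\epsilon$ and $\epsilon+\eta=N-1$. Suppose that finitely many schemes, of total order $\omega$, have values that sum to $z^{k_1+\dots+k_n}$ at every tuple. Suppose that each of them satisfies
\begin{equation}\label{eq:degrees}
\deg b\le D',\qquad\deg c\le N-D'
\end{equation}
for some integer $D'$ with $0\le D'\le\eta$, which may depend on the scheme. If $8n^3\omega\le\epsilon$, then there is an affine deceptive formula with rational coefficients and indices $(\epsilon,\eta)$. If the schemes are plain, the formula can be taken arithmetic-free.
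\end{lemma}
\begin{proof}
Take one of the schemes and put $g=\eta-D'$. Then $0\le g\le\epsilon$ and $\deg c\le g+\epsilon+1$. Divide $c$ by $z^g$, and apply~\eqref{eq:split} to the remainder and the quotient. This gives
\[
c=c_1+zc_2+z^gc_3+z^{g+1}c_4
\]
with admissible $c_i$. Replace the scheme by four copies, with final vectors $c_1,\dots,c_4$ and initial vectors $b$, $zb$, $z^gb$, $z^{g+1}b$. The initial vectors have degree at most $\eta+1$. The direct sum of all the copies is a single scheme $(T_k,b,c)$ of order $4\omega$ and value $z^{k_1+\dots+k_n}$, with $\deg b\le\eta+1$ and $c$ admissible. It is plain if the original schemes were.

The algorithm of Mahajan and Vinay~\cite{MV}, as analysed in~\cite[Proposition~3.2 and its proof]{IL}, writes the determinant of an $n\times n$ matrix $X$ as
\begin{equation}\label{eq:mv}
\det X=\Gamma_1(X)\cdots\Gamma_n(X).
\end{equation}
Here $\Gamma_t$ is $\nu_{t-1}\times\nu_t$, each of its entries is $0$ or $\pm$ an entry of $X$, and $\nu_0=\nu_n=1$. The sum of the $\nu_t$ is $(n^3-n)/3+2\le n^3$. Put
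\[
G_t=\sum_{k=0}^{\ell}\Gamma_t(A_k)\otimes T_k .
\]
Since the $\Gamma_t$ are linear,
\[
b^TG_1\cdots G_nc=\sum_{k_1,\dots,k_n}\Gamma_1(A_{k_1})\cdots\Gamma_n(A_{k_n})\,z^{k_1+\dots+k_n}=\det P(z).
\]
Let $G$ have $G_1,\dots,G_n$ on its block superdiagonal and zeros elsewhere. Its order $w$ is at most $4n^3\omega\le\epsilon/2$, and the upper right block of $(I-G)^{-1}$ is $G_1\cdots G_n$. Pad $b$ below and $c$ above with zeros, and apply Lemma~\ref{lem:embed}. In the plain case $B_0$, $B_1$ and $C$ can be taken to be $0$--$1$ matrices, and each nonzero entry of $G$ is $\pm$ one entry of $a$.
\end{proof}

In both applications we use the inequality $N\le3\epsilon$, which follows from $\eta\le\epsilon$.

\subsection{Pencils that need no arithmetic}
\begin{theorem}\label{thm:plain}
For every $n\ge2$ and all sufficiently large $\ell$ there is an arithmetic-free deceptive formula.
\end{theorem}
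\begin{proof}
Choose pairwise coprime integers $\pi_0,\dots,\pi_n$, each at least $48n^3(n+1)$, and let $D$ be their product. Assume $N>2D$, and take $\eta=\lfloor(N-1)/2\rfloor\ge D$ and $\epsilon=N-1-\eta$.

The main scheme has a state $(t,h)$ for each $0\le t\le n$ and each multiple $h$ of $\pi_t$ with $-D<h\le N-D$. The exponent $k$ sends $(t,h)$ to $(t+1,h+k)$ if that is a state, and to zero otherwise. The initial vector has the entry $z^{-h}$ at each state $(0,h)$ with $h\le0$. The final vector has the entry $z^h$ at each state $(n,h)$ with $h\ge0$. Their other entries vanish. This scheme is plain and satisfies~\eqref{eq:degrees} with $D'=D$.

Fix a tuple. By the Chinese remainder theorem, exactly one $h_0\in(-D,0]$ satisfies
\[
h_0+k_1+\dots+k_t\equiv0\pmod{\pi_t},\qquad 0\le t\le n .
\]
Put $h_n=h_0+\sum k_t$. If $0\le h_n\le N-D$, the value of the scheme is $z^{-h_0}z^{h_n}=z^{\sum k_t}$. Otherwise the value is zero, and then either $\sum k_t<D$ or $\sum(\ell-k_t)<D$. So at most $2D^n$ tuples are missed.

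Give each missed tuple a scheme of its own, with states $0,\dots,n$, in which only $k_t$ sends $t-1$ to $t$. Its initial vector is $e_0$ and its final vector is $z^{\sum k_t}e_n$. These schemes are plain and satisfy~\eqref{eq:degrees} with $D'=0$. The total order is
\[
\omega\le\frac{N}{48n^3}+(n+1)(1+2D^n).
\]
Thus $8n^3\omega$ is at most $\epsilon/2$ plus a number that depends only on $n$. Lemma~\ref{lem:reduce} applies once $\ell$ is large.
\end{proof}

\subsection{Grade polynomial in the dimension}
The grade required in that proof is more than exponential in $n$. If we allow general affine entries, polynomial grade suffices.

The saving comes from differential operators. A monomial in four variables can be encoded as an operator on polynomials in only two variables. These operators do not commute, but the errors are of lower order in a parameter, as in Berezin's symbol calculus~\cite{Berezin}. We remove the errors by interpolating in that parameter, as Bini~\cite{Bini} does for approximate bilinear algorithms.

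\begin{lemma}\label{lem:weyl}
Let $d\ge2$ be an integer, let $D=4nd^4$, and suppose $N\ge3D$. Then $z^{k_1+\dots+k_n}$ is the sum of the values of two schemes. The first has order at most $24n^3N/d$ and satisfies~\eqref{eq:degrees} with $D'=D$. The second has order $24nD$ and satisfies~\eqref{eq:degrees} with $D'=0$.
\end{lemma}
\begin{proof}
Write each exponent as
\[
k=\alpha_1+\alpha_2d+\beta_1d^2+\beta_2d^3+hd^4,\qquad 0\le\alpha_i,\beta_i<d .
\]
With $x=(z,z^d)$ and $y=(z^{d^2},z^{d^3})$, this says $z^k=x^\alpha y^\beta z^{hd^4}$ in multi-index notation. Let $\alpha^{(t)},\beta^{(t)},h_t$ be the digits of $k_t$, and let $\bar\alpha,\bar\beta,\bar h$ be their sums over $t$. Put $h^*=\lfloor\ell/d^4\rfloor\ge12$ and $h_{\max}=n(h^*-8)$. Call a tuple \emph{ordinary} if $\bar h\le h_{\max}$. The first scheme will handle the ordinary tuples, and the second the rest.

\emph{An identity.} Let $\xi=(\xi_1,\xi_2)$ be new variables, with partial derivatives $\partial=(\partial_1,\partial_2)$. Put
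\[
m=2dn,\qquad\psi=1+y_1(\xi_1-x_1)+y_2(\xi_2-x_2).
\]
For an integer $j\ge0$ define the operator $\mathcal D_{k,j}=j^{\,2d-|\beta|}\,\xi^\alpha\partial^\beta$, which does not involve $z$, and set
\[
\phi(j)=\bigl(\mathcal D_{k_n,j}\cdots\mathcal D_{k_1,j}\,\psi^j\bigr)\big|_{\xi=x}.
\]
By the Leibniz rule, the product of the operators is
\[
j^{\,m-|\bar\beta|}\Bigl(\xi^{\bar\alpha}\partial^{\bar\beta}+\sum_{|\gamma|<|\bar\beta|}g_\gamma(\xi)\,\partial^\gamma\Bigr),
\]
where the polynomials $g_\gamma$ do not depend on $j$. Since $\psi=1$ at $\xi=x$,
\[
(\partial^\gamma\psi^j)\big|_{\xi=x}=j(j-1)\cdots(j-|\gamma|+1)\,y^\gamma
\]
for every $j\ge0$. Hence $\phi$ is a polynomial in $j$ of degree $m$ with leading coefficient $x^{\bar\alpha}y^{\bar\beta}$. The divided difference on the nodes $0,\dots,m$ extracts that coefficient:
\begin{equation}\label{eq:difference}
\sum_{j=0}^m\frac{(-1)^{m-j}}{j!\,(m-j)!}\,\phi(j)=x^{\bar\alpha}y^{\bar\beta}.
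\end{equation}

\emph{The first scheme.} This is a direct sum over $j=0,\dots,m$. The states of summand $j$ are the monomials $\xi^\gamma\zeta^i$ with $|\gamma|\le2m$ and $0\le i\le h_{\max}$, where $\zeta$ is one more variable. The initial vector is $\psi^j$. The exponent $k$ acts by $\zeta^h\mathcal D_{k,j}$, after which monomials that are not states are discarded. The final functional substitutes $\xi=x$ and $\zeta=z^{d^4}$, and multiplies by the weight of $\phi(j)$ in~\eqref{eq:difference}.

The degree in $\xi$ starts at $j\le m$ and rises by at most $2d$ in each of the $n$ steps. So the bound $|\gamma|\le2m$ never discards anything. The bound on $i$ discards nothing if the tuple is ordinary, and everything otherwise. By~\eqref{eq:difference}, the value is $x^{\bar\alpha}y^{\bar\beta}z^{\bar hd^4}=z^{\sum k_t}$ at ordinary tuples and zero at the others.

The coefficients of $\psi$ have degree at most $2d^3$ in $z$, so $\deg b\le2md^3=D$. Also
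\[
\deg c\le2md+h_{\max}d^4\le4nd^2+N-8nd^4\le N-D .
\]
Since $m\ge8$ and $h_{\max}+1\le N/d^4$, the order is
\[
(m+1)\binom{2m+2}{2}(h_{\max}+1)\le\frac{3m^3N}{d^4}=\frac{24n^3N}{d}.
\]

\emph{The second scheme.} Use the ring $\Q[\sigma,\theta]/(\sigma^{3D},\theta^{8n})$ with its monomial basis, which has $24nD$ elements. The initial vector is $1$. The exponent $k$ acts by multiplication by $\sigma^{\ell-k}\theta^{h^*-h}$. The final functional sends each basis element $\sigma^i\theta^{i'}$ to $z^{N-i}$.

An ordinary tuple has $\sum(h^*-h_t)\ge8n$, so its value is zero. Any other tuple has $\sum(h^*-h_t)<8n$, and therefore
\[
\sum_t(\ell-k_t)<\sum_t(h^*+1-h_t)d^4<9nd^4<3D .
\]
Its value is thus $z^{N-\sum(\ell-k_t)}=z^{\sum k_t}$.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $n\ge2$ and $\ell\ge2^{56}n^{28}$. For all integers $\epsilon,\eta\ge2^{46}n^{25}$ with $\epsilon+\eta=n\ell-1$ there is an affine deceptive formula with rational coefficients and indices $(\epsilon,\eta)$.
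\end{theorem}
\begin{proof}
Transposing a formula exchanges its indices, so assume $\eta\le\epsilon$. Then the integer $\epsilon$ is at least $(N-1)/2$, and hence at least $2^{55}n^{29}$. Take $d=2^{11}n^6$ in Lemma~\ref{lem:weyl}. Then $D=2^{46}n^{25}\le\eta$ and $N\ge3D$. The total order $\omega$ of the two schemes satisfies
\[
8n^3\omega\le\frac{192n^6N}{d}+192n^4D\le\frac{576}{2048}\,\epsilon+2^{54}n^{29}\le\epsilon .
\]
Apply Lemma~\ref{lem:reduce}.
\end{proof}

\section{A Lower Bound}\label{sec:lower}
The Frobenius pencil of the expanded determinant is a deceptive formula with $\mu=0$ and $\delta=n$. Theorem~\ref{thm:poly} lowers $\delta$ to $1$ at the price of a large index. Some such price must be paid.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $\ell\ge1$. Every deceptive formula of degree $\delta$ and smaller index $\mu$ satisfies
\begin{equation}\label{eq:lower}
n^{N+1}\le\delta^{N+1}\binom{(\mu+2)N}{N+1}.
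\end{equation}
In particular $\delta(\mu+2)>n/\mathrm e$, where $\mathrm e=2.718\ldots$. If $\mu=0$, then $\delta>n/4$ and $\delta\ge2$.
\end{theorem}

The proof compares two estimates for the multiplicity of one solution of a polynomial system. The use of B\'ezout's theorem for lower bounds goes back to Strassen~\cite{Strassen}. We need two standard facts.
\begin{enumerate}
\item[(i)] An isolated solution of $i+j$ equations of bidegree $(1,\delta)$ on $\mathbb P^i\times\mathbb P^j$ has multiplicity at most $\delta^j\binom{i+j}{j}$, whatever other components the solution set has. This is a case of the multihomogeneous B\'ezout theorem~\cite[Section~8.4]{SW}.
\item[(ii)] An isolated common zero of $j$ analytic functions of $j$ variables has multiplicity at least the product of their orders of vanishing~\cite[Section~12.4]{Fulton}.
\end{enumerate}

\begin{proof}
Transposition and constant strict equivalence preserve the degree. So we may assume that $\mu=\eta$ and that
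\[
L(z;0)=L_0=\begin{bmatrix}0&K_\eta^T\\K_\epsilon&0\end{bmatrix}.
\]
The left and right null spaces of $L_0$ are spanned by the row $u_0=(\Lambda_\eta^T,0)$ and the column $v_0=(\Lambda_\epsilon^T,0)^T$. Moreover $\adj L_0=\pm v_0u_0$.

\emph{A space of regular polynomials.} Let $\Omega=\left[\begin{smallmatrix}0&z\\I_{n-1}&0\end{smallmatrix}\right]$, so that $\Omega^n=zI_n$. For $\tau\in\C^{N+1}$ put
\[
P_\tau(z)=\sum_{i=0}^N\tau_i\Omega^i .
\]
The degree of $\Omega^i$ is $\lceil i/n\rceil$, so $P_\tau$ has grade $\ell$. Its determinant is the product of the values of $\sum\tau_i\lambda^i$ at the $n$th roots $\lambda$ of $z$. Hence $P_\tau$ is regular whenever $\tau\ne0$. Let $L(\tau)$ be the pencil that the formula assigns to $P_\tau$. It has degree at most $\delta$ in $\tau$.

\emph{The upper estimate.} Let $\mathcal U$ and $\mathcal U'$ be the spaces of polynomial rows of length $N$ and of grades $\eta$ and $\eta+1$ respectively. Consider the system
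\begin{equation}\label{eq:system}
uL(\tau)=0,\qquad([u],\tau)\in\mathbb P(\mathcal U)\times\C^{N+1}.
\end{equation}
Equating coefficients of powers of $z$ gives $\dim\mathcal U'=(\eta+2)N$ equations. The ambient space has dimension $(\eta+1)N-1+(N+1)$, which is the same number.

A solution makes $L(\tau)$ singular, so it has $\tau=0$. Then $u$ is a constant multiple of $u_0$, by its degree. Thus $([u_0],0)$ is the only solution. It remains isolated when we homogenize to degree $\delta$ in $\tau$. By~(i), its multiplicity is at most the right side of~\eqref{eq:lower}.

\emph{The lower estimate.} The map $u\mapsto uL_0$ from $\mathcal U$ to $\mathcal U'$ has kernel $\C u_0$, so its image $\mathcal I$ has codimension $N+1$. The map $\rho\mapsto\rho v_0$ takes $\mathcal U'$ onto the scalar polynomials of grade $\epsilon+\eta+1=N$, and it vanishes on $\mathcal I$. Comparing dimensions gives
\begin{equation}\label{eq:image}
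\mathcal I=\{\rho\in\mathcal U':\rho v_0=0\}.
\end{equation}

Choose complements $\mathcal U=\C u_0\oplus\mathcal U_1$ and $\mathcal U'=\mathcal I\oplus\mathcal W$, and work in the chart $u\in u_0+\mathcal U_1$. At the solution, the derivative of the $\mathcal I$-component of~\eqref{eq:system} with respect to $u$ is an isomorphism $\mathcal U_1\to\mathcal I$. By the implicit function theorem, that component determines $u=u(\tau)$ analytically near $\tau=0$. So the multiplicity we want equals that of $\tau=0$ as a solution of the remaining $N+1$ equations
\[
\rho(\tau)=0,\qquad\text{where }\rho(\tau)=u(\tau)L(\tau)\in\mathcal W .
\]

Multiplying by the adjugate gives
\begin{equation}\label{eq:adj}
\rho(\tau)\adj L(\tau)=\kappa\,(\det P_\tau)\,u(\tau).
\end{equation}
The right side has order exactly $n$ in $\tau$. Let $\rho_k$, of degree $k$, be the lowest nonzero homogeneous part of $\rho$. It takes values in $\mathcal W$, so $\rho_kv_0\ne0$ by~\eqref{eq:image}. The lowest part of the left side of~\eqref{eq:adj} is therefore $\pm(\rho_kv_0)u_0$, and $k=n$. All $N+1$ components of $\rho$ thus vanish to order at least $n$. By~(ii) the multiplicity is at least $n^{N+1}$, which proves~\eqref{eq:lower}.

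\emph{Consequences.} The inequality $\binom ij\le(\mathrm ei/j)^j$ gives $n<\mathrm e\,\delta(\mu+2)$. When $\mu=0$, the inequality $\binom{2N}{N+1}<4^{N+1}$ gives $n<4\delta$.

Finally, suppose that $\eta=0$ and $\delta=1$. We adapt the first-row argument of Alper, Bogart and Velasco~\cite{ABV}. The row $u_0L(\tau)$ is linear in $\tau$, because $u_0L_0=0$. Compare the terms of degree one in
\[
u_0L(\tau)\adj L(\tau)=\kappa\,(\det P_\tau)\,u_0 .
\]
Since $n\ge2$, we get $u_0L(\tau)v_0=0$. By~\eqref{eq:image}, the map $\tau\mapsto u_0L(\tau)$ takes $\C^{N+1}$ linearly into $\mathcal I$, which now has dimension $N-1$. So $L(\tau)$ is singular for some $\tau\ne0$, a contradiction.
\end{proof}

Together with Lemma~\ref{lem:bruns} and Theorem~\ref{thm:poly}, this tells us how far a determinant identity can be trusted.

\begin{corollary}
Let $L$ be an affine companion formula, and let $\mu$ be the least degree of a nonzero polynomial left or right null vector of $L(z;0)$. If $\mu=0$ or $\mu\le n/\mathrm e-2$, then $L$ is a strong linearization of $P$ for all coefficients. If $\ell\ge2^{56}n^{28}$, this conclusion fails for some $L$ with $\mu=2^{46}n^{25}$.
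\end{corollary}

\section{Concluding Remarks}
The exceptional coefficients left by a generic Hermite form computation were harmless for the pencils in~\cite{CRS}. Our examples show that this cannot be inferred from the determinant identity, least order and affine entries, even when the pencil is formed without arithmetic. Some further information is needed, such as block structure or a zero row at $P=0$.

The determinant entered Section~\ref{sec:general} only through~\eqref{eq:mv}. Every form $\Phi$ of degree $n$ is such a product of matrices of linear forms, with $n^3$ replaced by a constant depending on $\Phi$. So for polynomials $p_i$ of sufficiently large grade $\ell$, the same proof gives a strong linearization of $\Phi(p_1(z),\dots,p_r(z))$ that has order $n\ell$ and is affine in the coefficients of the $p_i$.

We have not optimized the constants or exponents in Theorem~\ref{thm:poly}. At large grade, the least index of an affine deceptive formula lies between a multiple of $n$ and a multiple of $n^{25}$, and we do not know its true order of growth. We also do not know the least grade at which such a formula exists, even for $n=2$, where Theorem~\ref{thm:two} shows that it is at most $9$.

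\begin{thebibliography}{99}
\bibitem{ABV} J.~Alper, T.~Bogart and M.~Velasco. A lower bound for the determinantal complexity of a hypersurface. \emph{Found. Comput. Math.} 17, 2017. arXiv:1505.02205.
\bibitem{Berezin} F.~A.~Berezin. General concept of quantization. \emph{Comm. Math. Phys.} 40, 1975.
\bibitem{Bini} D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo} 17, 1980.
\bibitem{Bruns} W.~Bruns. Die Divisorenklassengruppe der Restklassenringe von Polynomringen nach Determinantenidealen. \emph{Rev. Roumaine Math. Pures Appl.} 20, 1975.
\bibitem{BL} R.-O.~Buchweitz and G.~J.~Leuschke. Factoring the adjoint and maximal Cohen--Macaulay modules over the generic determinant. \emph{Amer. J. Math.} 129, 2007. arXiv:math/0505315.
\bibitem{BCKLS} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff and F.~Speelman. Computing with a full memory: catalytic space. \emph{Proc. STOC}, 2014.
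\bibitem{Chan} E.~Y.~S.~Chan, R.~M.~Corless, L.~Gonzalez-Vega, J.~R.~Sendra and J.~Sendra. Algebraic linearizations of matrix polynomials. \emph{Linear Algebra Appl.} 563, 2019. arXiv:1805.11580.
\bibitem{CRS} R.~M.~Corless, L.~Rafiee Sevyeri and B.~D.~Saunders. Equivalences for linearizations of matrix polynomials. \emph{Proc. ISSAC}, 2021.
\bibitem{DH} F.~De Ter\'an and C.~Hernando. A note on generalized companion pencils in the monomial basis. \emph{RACSAM} 114, 2020.
\bibitem{DLPV} F.~M.~Dopico, P.~W.~Lawrence, J.~P\'erez and P.~Van Dooren. Block Kronecker linearizations of matrix polynomials and their backward errors. \emph{Numer. Math.} 140, 2018. arXiv:1707.04843.
\bibitem{Fulton} W.~Fulton. \emph{Intersection Theory}. Second edition, Springer, 1998.
\bibitem{IL} C.~Ikenmeyer and J.~M.~Landsberg. On the complexity of the permanent in various computational models. \emph{J. Pure Appl. Algebra} 221, 2017. arXiv:1610.00159.
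\bibitem{LR} J.~M.~Landsberg and N.~Ressayre. Permanent v.\ determinant: an exponential lower bound assuming symmetry and a potential path towards Valiant's conjecture. \emph{Differential Geom. Appl.} 55, 2017.
\bibitem{MV} M.~Mahajan and V.~Vinay. Determinant: combinatorics, algorithms, and complexity. \emph{Chicago J. Theoret. Comput. Sci.}, 1997.
\bibitem{RVV} L.~Robol, R.~Vandebril and P.~Van Dooren. A framework for structured linearizations of matrix polynomials in various bases. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{SW} A.~J.~Sommese and C.~W.~Wampler. \emph{The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}. World Scientific, 2005.
\bibitem{Strassen} V.~Strassen. Die Berechnungskomplexit\"at von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. \emph{Numer. Math.} 20, 1973.
\bibitem{Valiant} L.~G.~Valiant. Completeness classes in algebra. \emph{Proc. STOC}, 1979.
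\end{thebibliography}

\end{document}
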